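# Expansion is Not Necessary: A Minimax Analysis of Graph Clustering with Side Information via Local Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph and a set of noisy node labels are two imperfect views of the same classes, and outside random graph models little is known about how well they can be combined. Suppose that an $\epsilon$ fraction of the edges join different classes, and that each label is wrong independently with probability at most $\delta$. The best known misclassification rate is $O(\epsilon\delta\log(1/\delta))$. It takes $n^{1/2+O(\epsilon)}$ time per node and requires the classes to be expanders. We show that *expansion is not necessary*. If the classes are connected and not too small, and every node has an $\alpha$ fraction of its neighbors in its own class, then for $\delta\le c\alpha$ a local classifier attains the rate $O(\epsilon\delta/\alpha)$. This holds on every simple graph and for any number of classes, and the time per node does not depend on $n$. We also prove a matching lower bound. For $d$-regular graphs whose classes have inner conductance $\phi$, the minimax rate in this noise range is $\Theta(\min\{\delta,\ \epsilon\delta/\phi,\ \epsilon\delta d\})$. In particular, at bounded degree it does not depend on the conductance.

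## 1 Introduction

In node classification, a learner sees a graph together with features on its nodes. A classifier applied to the features alone gives every node a label that is sometimes wrong. The graph also carries information, because most edges join nodes of the same class. The best way to combine the two is well understood for block models (Mossel and Xu, 2016; Deshpande et al., 2018; Lu and Sen, 2023), but those analyses need the edges to be random.

Fichtenberger et al. (2025) posed the problem for worst-case graphs. In their model, the classes are separated by $\epsilon$-sparse cuts, each class has inner conductance at least $\phi$, and the labels have noise $\delta$. They asked how close one can come to the product $\epsilon\delta/\mathrm{poly}(\phi)$. For a constant number of balanced classes and $\phi=\Omega(1)$, they gave a spectral algorithm with rate $O(\epsilon\delta\log(1/\delta))$ and an example that forces $\Omega(\epsilon\delta)$.

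This leaves the optimal rate undetermined, in both $\delta$ and $\phi$. It also leaves out grids, meshes and nearest-neighbor graphs, where large classes have vanishing conductance. We therefore ask:

**What is the optimal rate for clustering a worst-case graph with noisy labels, and which property of the classes makes the two noise levels multiply?**

We determine the rate throughout the range where the noise levels multiply. The relevant property is much weaker than expansion. It is connectivity, together with a lower bound on the fraction of each node's neighbors that share its class.

**Main Contributions**

- We give a local classifier with expected error $O(\epsilon\delta/\alpha)$, where $\alpha$ is that fraction (Theorem 1). It needs no expansion, regularity or balance, and no bound on the number of classes. It uses no preprocessing.
- On regular graphs with connected classes and small label noise, each edge between classes costs only $O(\delta)$ misclassified nodes (Corollary 1).
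- We prove a lower bound with the same dependence on $\alpha$ (Theorem 2). This gives the minimax rate in the model of Fichtenberger et al. (Theorem 3).
- We show that connectivity cannot be dropped (Theorem 4).

### 1.1 Related Works

The closest work is Fichtenberger et al. (2025), whose noise model we adopt. Their classifier compares the spectral embedding of a node with its label. When the two conflict, it runs a reachability test through nodes with the same label. Its preprocessing and query times are $d\,n^{1/2+O(\epsilon)}$ up to logarithms, in line with clustering oracles that use no labels (Gluch et al., 2021; Kapralov et al., 2026). We also search through nodes with a common label, but our search can cross wrong labels and uses no embedding. Our lower bound is an asymmetric version of their example with ambiguous middle nodes.

Side information has been used to reweight edges in local clustering (Back de Luca et al., 2024; Satayeva et al., 2026) and in graph attention (Fountoulakis et al., 2023). For block models, Ma et al. (2025) combine plain averaging with a gate that discounts disagreeing nodes by a fixed exponential factor. The penalty $h$ in our classifier is a gate of this kind.

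Estimation of piecewise constant signals on general graphs is studied by Fan and Guan (2018) and Yu et al. (2022). Their error bounds scale with the cut size times a logarithm of the graph size. Scans over connected sets, and their analysis by percolation, come from the literature on detecting an anomalous cluster (Arias-Castro et al., 2011; Arias-Castro and Grimmett, 2013). We apply a Peierls-type argument of this kind to individual nodes, and charge false detections to the edges between classes.

## 2 Preliminaries and Problem Setup

**Notations:** $G=(V,E)$ is a simple graph on $n$ nodes, none of them isolated. Node $v$ has degree $d_v$, the maximum degree is $\Delta$, and $\mathrm{vol}(Q)=\sum_{v\in Q}d_v$. The set $N[Q]$ consists of $Q$ and its neighbors. A set is *connected* if it induces a connected subgraph. We write $e(A,B)$ for the number of edges between disjoint sets $A$ and $B$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithms of $\Delta/\alpha$. Looking up a degree, a neighbor or a label takes unit time.

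### 2.1 Graphs with Noisy Labels

An unknown map $x:V\to[k]$ defines classes $V_a=x^{-1}(a)$. An edge is a *cross edge* if its ends lie in different classes. We assume that at most an $\epsilon$ fraction of the edges are cross edges. With $B_a=e(V_a,V\setminus V_a)$, this means
$$\sum_a B_a\le\epsilon\,\mathrm{vol}(V).$$
We observe $G$ and independent labels $Y_v\in[k]$ with $\Pr(Y_v\ne x_v)\le\delta$. The distribution of $Y_v$ is otherwise arbitrary and unknown, and it may vary with $v$.

### 2.2 Cohesion and Expansion

**Definition 1 (Solid sets).** Let $\alpha\in(0,1]$ and let $s\ge1$ be an integer. A set $S$ is *$\alpha$-cohesive* if each $v\in S$ has at least $\alpha d_v$ neighbors in $S$ (Morris, 2000). It is *$(\alpha,s)$-solid* if it is connected and $\alpha$-cohesive, and one of the following holds:

- (a) $|S|\ge64^s$;
- (b) $|S|\ge4s$, and each node of $S$ has at least $\alpha\max_{w\in S}d_w$ neighbors in $S$.

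We let $\beta$ be the fraction of $\mathrm{vol}(V)$ carried by nodes that lie in no $(\alpha,s)$-solid subset of their own class.

In a regular graph, every connected $\alpha$-cohesive set with at least $4s$ nodes is solid. If all classes are solid, then $\beta=0$.

**Definition 2 (Fichtenberger et al., 2025).** The classes form a *$(k,\epsilon,\phi)$-clustering* of a $d$-regular graph if, for every $a$ and every $T\subseteq V_a$,
$$B_a\le\epsilon d\min\{|V_a|,|V\setminus V_a|\},\qquad e(T,V_a\setminus T)\ge\phi d\min\{|T|,|V_a\setminus T|\}.$$

For $\phi>0$, such a class is connected. If it has at least two nodes, taking $T$ to be a single node shows that it is $\alpha$-cohesive with $\alpha=\max\{\phi,1/d\}$.

### 2.3 Misclassification Rate

The error of a labeling $\hat x$ is
$$\mathrm{err}(\hat x)=\frac{\mathrm{vol}(\{u:\hat x_u\ne x_u\})}{\mathrm{vol}(V)}.$$
On regular graphs this is the fraction of misclassified nodes.

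Let $R(\epsilon,\delta,\phi,d)$ be the minimax value of $\mathbb E\,\mathrm{err}(\hat x)$. The infimum is over all classifiers, which may know the parameters and take unlimited time. The supremum is over all $n$ and $k$, all noise distributions as above, and all $(k,\epsilon,\phi)$-clusterings of $d$-regular graphs whose classes have at least $8\lceil\log_2(1/\epsilon)\rceil$ nodes.

## 3 Main Results

Section 3.1 describes the classifier and its guarantee. Section 3.2 gives the lower bound and the minimax rate, and Section 3.3 examines the role of connectivity. The classifier has parameters $\alpha$ and $s$, from which we define
$$h=\lceil\log_2(256/\alpha)\rceil .$$

**Assumption 1.** $\delta\le2^{-18}\alpha$, and every connected component of $G$ has at least $s$ nodes.

### 3.1 A Local Classifier and Its Performance

For a set $Q$ and a label $a$, let
$$X_a(Q)=|\{w\in N[Q]:Y_w=a\}|,\qquad H_a(Q)=|\{v\in Q:Y_v\ne a\}|.$$
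The first quantity is the evidence for $a$ that is visible from $Q$. The second counts the nodes of $Q$ that disagree with $a$.

**Definition 3 (Certificate).** An *$(a,\ell)$-certificate at $u$* is a chain $\{u\}=Q_1\subset\dots\subset Q_q$ in which each set is obtained from the previous one by adding a neighbor. With $Q_{q+1}=Q_q$, it must satisfy
$$X_a(Q_t)+\ell\ \ge\ \frac{\alpha}{8}\,\mathrm{vol}(Q_t)+h\,H_a(Q_{t+1})\quad\text{for }t=1,\dots,q, \tag{1}$$
and $X_a(Q_q)\ge s$.

Thus the search starts with credit $\ell$ and earns one unit for each occurrence of $a$ that it sees. It pays for the volume it explores, and it pays $h$ in advance to enter a disagreeing node.

**Proposed classifier:** To classify a node $u$:

1. Run a simple random walk from $u$, independently of the labels, until it has visited $s$ distinct nodes. Let $W_\ell$ be the first $\ell$ of them, so that $W_1=\{u\}$.
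2. Say that $a$ *passes at level $\ell$* if more than half of $W_\ell$ has label $a$ and an $(a,\ell)$-certificate at $u$ exists.
3. Output the label that passes at the smallest level $\ell\in\{1,\dots,s\}$. If no label passes, output $Y_u$.

At level 1, a node keeps its own label if it can certify it. Higher levels average over more nodes and grant more credit.

**Theorem 1.** *Under Assumption 1, the classifier satisfies*
$$\mathbb E\,\mathrm{err}(\hat x)\ \le\ \beta+C\,\frac{\delta}{\alpha}\left(\epsilon+2^{-s}\right).$$
*It classifies a node in expected time $\tilde O(10^s\Delta/\alpha^2)$. In particular, if $s=\lceil\log_2(1/\epsilon)\rceil$ and all classes are solid, the error is $O(\epsilon\delta/\alpha)$ and the time per node is $\tilde O(\Delta\alpha^{-2}\epsilon^{-4})$.*

The proof rests on two estimates. First, noise alone can rarely pay for a long search. A wrong label is therefore certified essentially only near the class that it names, which costs $O(\delta/\alpha)$ volume per cross edge. Second, while the walk stays in the true class, the true label fails at level $\ell$ with probability $O(2^{-\ell}\delta/\alpha)$. The walk ignores the labels and leaves the class by level $\ell$ with average probability $O(\ell^4\epsilon)$, so these two probabilities multiply. Appendices C and D give the details.

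Every connected set with at least two nodes in a $d$-regular graph is $1/d$-cohesive. This gives a statement that assumes only connectivity.

**Corollary 1.** *Let $G$ be $d$-regular with $K$ cross edges, and let $\delta\le2^{-18}/d$. Suppose that each class is connected and has at least $4\lceil\log_2(dn)\rceil$ nodes. Then a polynomial-time classifier, which knows neither $K$ nor $\delta$, misclassifies at most $C\delta(K+1)$ nodes in expectation.*

For example, on a square torus the classes may have any connected shape, including long filaments that are one node wide.

### 3.2 When Do the Two Noise Levels Multiply?

The next theorem shows that the factor $1/\alpha$ is unavoidable, even when the classes are expanders.

**Theorem 2.** *There is an absolute constant $\phi_0>0$ with the following property. Let $d\ge4$, $0<\phi\le\phi_0$ and $\epsilon,\delta\in(0,1/2]$, and put $\alpha=\max\{\phi,1/d\}$. There are arbitrarily large $d$-regular graphs, each with a distribution over its $(2,\epsilon,\phi)$-clusterings, on which every classifier has*
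$$\mathbb E\,\mathrm{err}(\hat x)\ \ge\ c\min\{\epsilon,\ \delta,\ \epsilon\delta/\alpha\}.$$
*This holds when each label is flipped with probability exactly $\delta$.*

**Theorem 3.** *Take parameters as in Theorem 2, with $\delta\le1/4$, and put*
$$r^*=\min\{\epsilon,\ \delta,\ \epsilon\delta/\phi,\ \epsilon\delta d\}.$$

- *If $\delta\le2^{-18}\max\{\phi,1/d\}$ or $d\ge21\ln(1/\epsilon)$, then $R(\epsilon,\delta,\phi,d)=\Theta(r^*)$.*
- *In all other cases, $c\,r^*\le R(\epsilon,\delta,\phi,d)\le C\,r^*\log^4(2/\epsilon)$.*

#### 3.2.1 Discussions

**The noise levels multiply when:** $\max\{\epsilon,\delta\}\ll\alpha$.

Here the rate is $\Theta(\epsilon\delta/\alpha)$, which improves on $\min\{\epsilon,\delta\}$ by the factor $\max\{\epsilon,\delta\}/\alpha$. For constant $\phi$ the rate is $\Theta(\epsilon\delta)$, so the logarithm in the earlier bound is not needed. For constant $d$ the rate is again $\Theta(\epsilon\delta)$, however small $\phi$ is. Conductance matters only through what it says about single nodes.

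**The noise levels do not multiply when:** $\max\{\epsilon,\delta\}=\Omega(\alpha)$.

Here Theorem 2 shows that no classifier improves on $\min\{\epsilon,\delta\}$ by more than a constant factor.

**Remark 1.** Theorem 1.7 of Fichtenberger et al. (2025) concerns a regular graph with a balanced $(k,\epsilon,\Omega(1))$-clustering and $k=O(1)$. From any labeling with error $\gamma\ll\epsilon\ll1$, it computes in polynomial time a reweighting that admits a $(k,O(\gamma),\Omega(1))$-clustering $O(\gamma)$-close to the target. Theorem 1 and Markov's inequality supply $\gamma=O(\epsilon\delta)$ with probability $0.9$. This removes the logarithm from their refinement result as well.

### 3.3 How Does Connectivity Affect the Rate?

Cohesion alone is not enough, because a small isolated piece of a class looks like a burst of noise.

**Theorem 4.** *Let $\delta\le1/2$ and $0<\epsilon\le\delta^2$. On every sufficiently long cycle, there is a distribution over partitions into two $1/2$-cohesive classes, with at most an $\epsilon$ fraction of cross edges, on which every classifier has $\mathbb E\,\mathrm{err}(\hat x)\ge c\,\epsilon$.*

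## 4 Conclusion

We have shown that a worst-case graph and noisy labels can be combined at the rate $\epsilon\delta/\alpha$ by a local procedure, and that this rate is optimal. Connectivity and cohesion suffice, and neither can be dropped.

The analysis has limitations. It covers simple unweighted graphs, and the classifier needs a lower bound on $\alpha$. The constants are large, and we have not tested the method empirically. When the degrees within a class differ widely, we require classes of size polynomial in $1/\epsilon$ rather than logarithmic. Finally, in the regime where the noise levels do not multiply, Theorem 3 leaves a polylogarithmic gap at small degrees.

## A Outline of Appendices

Appendix B states an elementary inequality and three lemmas. Appendix C proves the error bound of Theorem 1 and Corollary 1, and Appendix D proves the running time. Appendices E, F and G prove Theorems 2, 3 and 4. Appendix H proves the three lemmas.

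## B Preliminaries for Proofs

Put $p=2^{1-h}$. The definition of $h$ and Assumption 1 give
$$h\ge8,\qquad \frac{\alpha}{256}<p\le\frac{\alpha}{128},\qquad 512\,\delta\le2^{-h}. \tag{2}$$

Let $Z$ be a sum of $i$ independent Bernoulli variables with means at most $\delta$, and let $\lambda\ge1$. Expanding the first factor as a sum gives
$$\mathbb E[Z\lambda^Z]\le i\lambda\delta(1+\lambda\delta)^i. \tag{3}$$
If $Z\ge i/2>0$, then $Z\cdot64^{Z}8^{-i}\ge1$. Hence
$$\Pr(Z\ge i/2)\le64\,i\delta\,(1+64\delta)^i\,8^{-i}\le64\,i\delta\,4^{-i}. \tag{4}$$

**Lemma 1.** *Put $\omega(Q)=p^{|Q|-1}e^{-3p\,\mathrm{vol}(Q)}$. For every node $y$, with sums over connected sets,*
$$\sum_{Q\ni y}\omega(Q)\le1,\qquad \sum_{Q\ni y}\mathrm{vol}(Q)\,\omega(Q)\le\frac1p .$$

**Lemma 2.** *Let $S$ be $(\alpha,s)$-solid and let $u\in S$. There is a chain $\{u\}=Q_1\subset\dots\subset Q_q\subseteq S$, growing by one neighbor at a time, such that the sets $M_t=N[Q_t]\cap S$ satisfy*
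$$\alpha\,\mathrm{vol}(Q_t)\le4|M_t|\ \text{ for all }t,\qquad |M_q|\ge2s.$$

**Lemma 3.** *Suppose that every component of $G$ has at least $\ell$ nodes. From any start, the walk visits $\ell$ distinct nodes in expected time at most $2\ell^4$. Moreover,*
$$\sum_u d_u\Pr(W_\ell\not\subseteq V_{x_u})\le2\ell^4\epsilon\,\mathrm{vol}(V),$$
*where in the term for $u$ the walk starts at $u$.*

## C Proof of Theorem 1 (Error Part)

### C.1 The true label rarely fails

Let $a=x_u$, and suppose that $u$ lies in a solid set $S\subseteq V_a$. Fix $\ell\le s$ and condition on a walk with $W_\ell\subseteq V_a$. We claim that
$$\Pr(a\text{ does not pass at level }\ell)\le C\,\frac{\delta}{\alpha}\,2^{-\ell}. \tag{5}$$
By Eqn. 4, the majority condition fails with probability at most $C\delta2^{-\ell}$. It remains to produce a certificate.

Take the chain from Lemma 2, which does not depend on the labels. Order $M_q$ so that every $M_t$ is an initial segment, and let $Z_i$ count the wrong labels among the first $i$ nodes. Consider the event
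$$(h+1)Z_i\le i/2+\ell\quad\text{for all }i. \tag{6}$$

Suppose that Eqn. 6 holds, and put $i=|M_t|$. We have $X_a(Q_t)\ge i-Z_i$. Since $Q_{t+1}\subseteq M_t$, we also have $H_a(Q_{t+1})\le Z_i$. Therefore
$$X_a(Q_t)+\ell\ \ge\ \frac i2+hZ_i\ \ge\ \frac\alpha8\mathrm{vol}(Q_t)+hH_a(Q_{t+1}).$$
For $t=q$ we have $i\ge2s\ge2\ell$, so $Z_i\le i/9$ and $X_a(Q_q)\ge s$. Thus the chain is a certificate.

If Eqn. 6 fails at $i$, then $Z_i\,2^{(h+1)Z_i-i/2-\ell}\ge1$. Put $\rho=2^{h+1}\delta$, so that $\rho\le1024\,\delta/\alpha\le2^{-8}$. By Eqn. 3, the failure probability is at most
$$2^{-\ell}\rho\sum_{i\ge1}i(1+\rho)^i2^{-i/2}\le C\,\frac\delta\alpha\,2^{-\ell}.$$
This proves Eqn. 5.

### C.2 A single set rarely supports a wrong label

Fix a label $a$. Split the nodes outside $V_a$ into
$$T_a=\{v\notin V_a:\ e(\{v\},V_a)\ge\alpha d_v/16\},\qquad O_a=V\setminus(V_a\cup T_a).$$
Then
$$\mathrm{vol}(T_a)\le16B_a/\alpha. \tag{7}$$

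For $w\notin V_a$, let $\xi_w=\mathbf 1\{Y_w=a\}$. These variables are independent with means at most $\delta$. Write $\xi(A)=\sum_{w\in A}\xi_w$.

Fix a set $W$ of $\ell$ nodes outside $V_a$, and put $\pi_a(W)=\mathbb E\,\xi(W)\le\ell\delta$. Let $Q\subseteq O_a$ be connected. Let $Q'$ be either $Q$ itself or $Q$ together with one neighbor in $T_a$. For $\sigma\in\{0,s\}$, let $\mathcal E(Q,Q',\sigma)$ be the event that
$$\xi(W)>\frac\ell2,\qquad X_a(Q)+\ell\ge\frac\alpha8\mathrm{vol}(Q)+hH_a(Q'),\qquad X_a(Q)\ge\sigma.$$
With $\theta_\ell=512\,(2/3)^\ell$, we claim that
$$\Pr(\mathcal E(Q,Q',\sigma))\le\theta_\ell\,\pi_a(W)\,2^{-\sigma}\,p^{|Q'|-|Q|}\,\omega(Q). \tag{8}$$

Let $F=N[Q]\setminus V_a$, which contains $Q'$. Since $Q\subseteq O_a$, we have $X_a(Q)\le\xi(F)+\alpha\,\mathrm{vol}(Q)/16$. On the event, it follows that
$$\xi(F)+\ell\ge\frac{\alpha}{16}\mathrm{vol}(Q)+hH_a(Q'),\qquad\text{and hence}\qquad 2\xi(F)+\ell\ge X_a(Q)\ge\sigma.$$
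The indicator of the event is therefore at most
$$\xi(W)\cdot64^{\xi(W)-\ell/2}\cdot2^{\xi(F)+\ell-\alpha\mathrm{vol}(Q)/16-hH_a(Q')}\cdot2^{2\xi(F)+\ell-\sigma}.$$
This equals $2^{-\ell-\sigma-\alpha\mathrm{vol}(Q)/16}\,\xi(W)\,\Pi$, where
$$\Pi=64^{\xi(W)}\,8^{\xi(F)}\,2^{-hH_a(Q')}=\prod_{v\in F\cup W}f_v(\xi_v).$$
Here $f_v(1)\le512$. Also $f_v(0)=2^{-h}$ for $v\in Q'$, and $f_v(0)=1$ otherwise.

By Eqn. 2, we have $\mathbb Ef_v\le p$ for $v\in Q'$, and $\mathbb Ef_v\le1+p$ for the remaining nodes. There are at most $\mathrm{vol}(Q)+\ell$ remaining nodes. For $w\in W$ we have $\mathbb E[\xi_wf_w]\le512\,\mathbb E\xi_w$. Expanding $\xi(W)$ and using independence gives
$$\mathbb E[\xi(W)\Pi]\le512\,\pi_a(W)\,p^{|Q'|-1}(1+p)^{\mathrm{vol}(Q)+\ell}.$$
Finally, $(1+p)/2\le2/3$, and $\alpha\ge128p$ implies $2^{-\alpha/16}(1+p)\le e^{-3p}$. This proves Eqn. 8.

### C.3 Summing over nodes and wrong labels

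Fix $\ell$. Suppose that $W_\ell\subseteq V_{x_u}$ and that a label $a\ne x_u$ passes at level $\ell$. We condition on the walk and take $W=W_\ell$. There are four cases. In each, we bound the sum over $u$ of $d_u$ times the probability of that case. The bounds do not depend on $W$, so they remain valid after averaging over the walks.

**Case 1: $u\in T_a$.** By Eqn. 4, label $a$ has a majority on $W$ with probability at most $\theta_\ell\ell\delta$. The contribution for label $a$ is at most $\theta_\ell\ell\delta\,\mathrm{vol}(T_a)$.

**Case 2: $u\in O_a$, and the certificate first leaves $O_a$ at a node of $V_a$.** Let $Q$ be the last set of the chain inside $O_a$. By Eqn. 1 and the monotonicity of $H_a$, the event $\mathcal E(Q,Q,0)$ occurs. The set $Q$ contains a neighbor $y$ of $V_a$, and there are at most $B_a$ such nodes $y$. Summing $d_u$ over $u\in Q$ gives $\mathrm{vol}(Q)$. By Eqn. 8 and Lemma 1, the contribution is at most
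$$\theta_\ell\ell\delta\sum_y\sum_{Q\ni y}\mathrm{vol}(Q)\,\omega(Q)\le\theta_\ell\ell\delta\,B_a/p.$$

**Case 3: $u\in O_a$, and the certificate first leaves $O_a$ at a node $v\in T_a$.** With $Q$ as before, the event $\mathcal E(Q,Q\cup\{v\},0)$ occurs. This is where we use that Eqn. 1 charges for the next node in advance. The set $Q$ contains a neighbor $y$ of $v$, and there are at most $\mathrm{vol}(T_a)$ pairs $(v,y)$. The contribution is at most
$$\theta_\ell\ell\delta\sum_{(v,y)}\sum_{Q\ni y}p\,\mathrm{vol}(Q)\,\omega(Q)\le\theta_\ell\ell\delta\,\mathrm{vol}(T_a).$$

**Case 4: the certificate stays in $O_a$.** Then $\mathcal E(Q_q,Q_q,s)$ occurs. For fixed $u$ and $a$, Eqn. 8 and Lemma 1 bound the probability by $\theta_\ell\pi_a(W)2^{-s}$. Since $W\subseteq V_{x_u}$, we have $\sum_{a\ne x_u}\pi_a(W)\le\ell\delta$. The contribution of all labels together is at most $\theta_\ell\ell\delta\,2^{-s}\mathrm{vol}(V)$.

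We now sum over $a$ and $\ell$, using Eqns. 2 and 7. Let $\mathcal B_u$ be the event that a wrong label passes at some level $\ell$ with $W_\ell\subseteq V_{x_u}$. Then
$$\sum_u\frac{d_u}{\mathrm{vol}(V)}\Pr(\mathcal B_u)\le\sum_{\ell\ge1}\theta_\ell\ell\delta\left(\frac{288\,\epsilon}{\alpha}+2^{-s}\right)\le C\,\frac\delta\alpha\left(\epsilon+2^{-s}\right). \tag{9}$$

### C.4 Combining the estimates

Let $L_u$ be the largest $\ell\le s$ with $W_\ell\subseteq V_{x_u}$. It is at least 1 and depends only on the walk. If $\mathcal B_u$ does not occur and $x_u$ passes at level $L_u$, then the output is $x_u$. So for a node in a solid subset of its class, Eqn. 5 gives
$$\Pr(\hat x_u\ne x_u)\le\Pr(\mathcal B_u)+C\,\frac\delta\alpha\,\mathbb E\,2^{-L_u}.$$
If $L_u=\ell<s$, then $W_{\ell+1}\not\subseteq V_{x_u}$. By Lemma 3,
$$\sum_u\frac{d_u}{\mathrm{vol}(V)}\,\mathbb E\,2^{-L_u}\le2^{-s}+\sum_{\ell\ge1}2^{-\ell}\cdot2(\ell+1)^4\epsilon\le2^{-s}+C\epsilon.$$
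The remaining nodes contribute at most $\beta$. Together with Eqn. 9, this proves the error bound. ∎

**Proof of Corollary 1.** Take $\alpha=1/d$ and $s=\lceil\log_2(dn)\rceil$. Every class satisfies Definition 1(b), so $\beta=0$. With $\epsilon=2K/(dn)$, the expected number of errors is at most $Cn\delta d(\epsilon+2^{-s})\le C\delta(2K+1)$. The time is polynomial because $10^s=O((dn)^4)$. ∎

## D Proof of Theorem 1 (Running Time Part)

By Lemma 3, the walk takes $O(s^4)$ steps in expectation. At each level $\ell$, only the majority label $a$ needs a certificate.

Call a connected set $Q\ni u$ *unfinished* if
$$X_a(Q)<s\qquad\text{and}\qquad X_a(Q)+\ell\ge\frac\alpha8\mathrm{vol}(Q)+hH_a(Q).$$
In a shortest certificate, every set except the last is unfinished. Whether a step obeys Eqn. 1 depends only on its two sets. Whether a certificate may end at a set depends only on that set. Hence a breadth-first search over unfinished sets decides whether a certificate exists.

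An unfinished set has $\mathrm{vol}(Q)<16s/\alpha$ and $H_a(Q)<2s/h$. To encode it, explore $Q$ from $u$ in a fixed order, and record for each newly seen node whether it belongs to $Q$. Write the answers for nodes labeled $a$ in one binary string, and the other answers in a second string. Pad the strings with zeros to lengths $s$ and $D=\lfloor16s/\alpha\rfloor$. Given $G$ and $Y$, the two strings determine $Q$.

The second string has at most $2s/h$ ones. The number of possibilities for it is therefore at most
$$\sum_j\binom Dj2^{2s-hj}=4^s(1+2^{-h})^D\le4^se^{s/16}.$$
So there are at most $(8e^{1/16})^s\le9^s$ unfinished sets. Each has at most $16s/\alpha$ extensions, and each extension is checked in time $\mathrm{poly}(s)\,\tilde O(\Delta+1/\alpha)$. Summing over the $s$ levels gives $\tilde O(10^s\Delta/\alpha^2)$. ∎

## E Proof of Theorem 2

**The graph.** Let $r=\lfloor d/4\rfloor$, so that $r\ge d/8$ and $d-r\ge\max\{3,3d/4\}$. Let $N$ be a large multiple of $2d$. By Bollobás (1988), there is an absolute constant $\kappa\in(0,1]$ and a simple $(d-r)$-regular graph on $N$ nodes in which every set $T$ of at most $N/2$ nodes has at least $\kappa d|T|$ outgoing edges.

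Add $r$ edge-disjoint perfect matchings from the complement, which exist by Dirac's theorem. Cut these matchings into *pieces* of $d$ edges each. This gives at least $N/16$ pieces. Let $A$ and $A'$ be two disjoint copies of the resulting $d$-regular graph.

Put $\phi_0=\kappa/12$ and
$$m=\lceil3\phi d/\kappa\rceil,\qquad g=\lfloor\min\{d/m,\ 1/\delta\}\rfloor .$$
Then $m\le d/4+1\le d/2$, so $g\ge2$. Also $m\le4\alpha d/\kappa$, so
$$1\ge g\delta\ge\frac\kappa8\min\{1,\delta/\alpha\}. \tag{10}$$

Let $b$ be the largest even integer not exceeding $N\min\{\epsilon,1/g\}/8$. Create $gb\le N/8$ *middle nodes*, arranged in $b$ blocks of size $g$. Separately, group the middle nodes into pairs and give each pair its own piece.

For a pair $y,y'$, take $m$ edges of its piece in $A$ and $d-m$ edges of its piece in $A'$. Replace each such edge $zz'$ by the edges $yz$ and $y'z'$. The graph is now simple and $d$-regular. Every middle node has $m$ neighbors in $A$ and $d-m\ge m$ neighbors in $A'$.

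**The classes.** In each block, independently, choose one *special* node uniformly at random. Class 1 consists of $A$ and the special nodes, and class 2 is the rest. Each block contributes at most $d+gm\le2d$ cross edges. The total is at most $\epsilon dN$, and both classes have at least $N$ nodes. This verifies the first condition of Definition 2.

For the second condition, let $T\subseteq V_1$ and $z=e(T,V_1\setminus T)$. Replacing $T$ by its complement in $V_1$ if necessary, assume that $t=|T\cap A|\le N/2$. Let $t'$ be the number of middle nodes in $T$. The expander edges are intact, so $z\ge\kappa dt$. Counting edges from middle nodes gives $z\ge mt'-dt$. Thus
$$m|T|\le2dt+z\le3z/\kappa,$$
which gives $z\ge\phi d|T|$. The same argument applies to class 2.

**The error.** In a given block, consider the event that the special node is labeled correctly and exactly one other node is flipped. Since $\delta\le1/g$, its probability is
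$$(g-1)\delta(1-\delta)^{g-1}\ge\frac{g\delta}{2e}.$$
Given this event and all the labels, the two nodes of the block with label 1 are equally likely to be special. Any classifier then errs on each of them with probability $1/2$.

For large $N$ we have $b\ge N\min\{\epsilon,1/g\}/16$. Since $n\le3N$,
$$\mathbb E\,\mathrm{err}(\hat x)\ge\frac{b}{3N}\cdot\frac{g\delta}{2e}\ge\frac{\min\{\epsilon g\delta,\ \delta\}}{96e}.$$
Eqn. 10 completes the proof. ∎

## F Proof of Theorem 3

The lower bounds follow from Theorem 2. Put $\alpha=\max\{\phi,1/d\}$ and $s=\lceil\log_2(1/\epsilon)\rceil$. The classifier $\hat x=Y$ shows that $R\le\delta$.

Suppose that $\delta\le2^{-18}\alpha$. Then $r^*=\min\{\delta,\epsilon\delta/\alpha\}$. Every class is $(\alpha,s)$-solid, so Theorem 1 gives $R\le C\epsilon\delta/\alpha$.

Otherwise $r^*\ge2^{-18}\min\{\epsilon,\delta\}$, and we use one of two plurality votes.

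First suppose that $d\ge21\ln(1/\epsilon)$, and vote over the neighbors. At most an $8\epsilon$ fraction of the nodes have more than $d/8$ cross edges. For any other node $u$, at least $21d/32$ neighbors have label $x_u$ in expectation. By Hoeffding's inequality, the vote fails with probability at most $e^{-d/21}\le\epsilon$. Hence $R\le9\epsilon$.

In the remaining case, vote over $W_{8s}$. If the walk stays in the class, Hoeffding's inequality bounds the failure probability by $e^{-s}\le\epsilon$. Lemma 3 then gives $R\le2(8s)^4\epsilon+\epsilon$. ∎

## G Proof of Theorem 4

Let $g=\lfloor\delta^{-2}\rfloor\ge4$. Place $\lfloor\epsilon n/4\rfloor$ consecutive blocks on the cycle, each consisting of two spacer nodes followed by $g$ pairs of adjacent nodes. They fit because $\epsilon\le\delta^2$.

In each block, independently, put one uniformly random pair in class 1. Put all other nodes in class 2. Every node has a neighbor in its own class, and there are at most $\epsilon n/2$ cross edges. Flip each label with probability $\delta$.

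In a given block, consider the event that the chosen pair and exactly one other pair have labels $(1,1)$. Its probability is
$$(1-\delta)^2(g-1)\delta^2(1-\delta^2)^{g-2}\ge\frac1{8e}.$$
Given this event and all the labels, each of the two pairs is the chosen one with probability $1/2$. Every block therefore contributes $\Omega(1)$ errors in expectation. ∎

## H Additional Proofs of Lemmas

**Proof of Lemma 1.** Declare $y$ open, and declare every other node open independently with probability $p$. The open cluster of $y$ equals a given connected set $Q\ni y$ with probability
$$p^{|Q|-1}(1-p)^{|N[Q]\setminus Q|}\ge p^{|Q|-1}e^{-2p\,\mathrm{vol}(Q)}.$$
These probabilities sum to 1, which gives the first inequality. The second follows because $ze^{-pz}\le1/p$ for all $z\ge0$. ∎

**Proof of Lemma 2.** Distances in this proof are measured in the subgraph induced by $S$, and $\deg_S$ denotes the degree in that subgraph.

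*Case (a).* Encode a path $u=v_1,\dots,v_q$ as follows. For each $t<q$, write a word of $\deg_S(v_t)$ bits with a single 1 that marks $v_{t+1}$. The concatenation determines the path. There are fewer than $2^{6s}$ binary words of length less than $6s$. Since $|S|\ge2^{6s}$, some shortest path from $u$ has $\sum_t\deg_S(v_t)\ge6s$.

Let $Q_t$ be the first $t$ nodes of this path. A node has at most three neighbors on a shortest path, so
$$\alpha\,\mathrm{vol}(Q_t)\le\sum_{v\in Q_t}\deg_S(v)\le3|M_t|.$$
Taking $t=q$ also gives $|M_q|\ge2s$.

*Case (b).* Let $m=\alpha\max_{w\in S}d_w$. Then $\alpha\,\mathrm{vol}(Q_t)\le mt$ and $|M_1|\ge m$. While the current set $M=N[Q]\cap S$ has fewer than $2s\le|S|/2$ nodes, perform the following round.

If some node is at distance 3 from $Q$, add the three nodes of a shortest path to it. Its neighbors in $S$ all lie outside $M$, so $M$ gains at least $m$ nodes.

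Otherwise, every node of $S$ is within distance 2 of $Q$. Every node of $S\setminus M$ has at least $m$ neighbors in $S$. By averaging, some $v\in S$ has at least $m/2$ neighbors in $S\setminus M$. Add $v$, using at most two steps.

Each round has at most three steps and gains at least $m/4$ nodes per step. So $|M_t|\ge m(t+3)/4$ at $t=1$ and at the end of every round. It follows that $|M_t|\ge mt/4$ for all $t$. ∎

**Proof of Lemma 3.** Let $U_0,U_1,\dots$ be the walk, and let $\tau$ be the first time at which it has visited $\ell$ distinct nodes. Barnes and Feige (1996) prove that $\mathbb E\tau=O(\ell^3)$. We include a short proof of the weaker bound that we use.

Let $A$ be a set with $|A|<\ell$, and let $v\in A$. The expected number of visits to $v$ before leaving $A$ is at most $d_v\mathcal R$, where $\mathcal R$ is the effective resistance between $v$ and $V\setminus A$ (Levin and Peres, 2017, Chapter 9).

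A path of fewer than $\ell$ edges leads from $v$ out of $A$, so $\mathcal R\le\ell$. If $d_v>2\ell$, then at least half of the edges at $v$ leave $A$, because $G$ is simple, and so $\mathcal R\le2/d_v$. In either case $d_v\mathcal R\le2\ell^2$. The walk therefore leaves $A$ in expected time at most $2\ell^3$. Applying this to the visited set $\ell-1$ times gives $\mathbb E\tau\le2\ell^4$.

Now start the walk from the stationary distribution $d_u/\mathrm{vol}(V)$. If $W_\ell$ is not contained in the class of $U_0$, then $U_tU_{t+1}$ is a cross edge for some $t<\tau$. The event $\{t<\tau\}$ says that $U_0,\dots,U_t$ contain fewer than $\ell$ distinct nodes, and this is unchanged when the path is reversed. By reversibility, for every ordered edge $(y,z)$,
$$\Pr(U_t=y,\ U_{t+1}=z,\ t<\tau)=\frac{\Pr(t<\tau\mid U_0=y)}{\mathrm{vol}(V)}.$$
The sum over $t\ge0$ is at most $2\ell^4/\mathrm{vol}(V)$. There are at most $\epsilon\,\mathrm{vol}(V)$ ordered cross edges, and summing over them proves the lemma. ∎
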